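\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nx}{\mathsf{x}}
\newcommand{\ny}{\mathsf{y}}

\begin{document}
\title[Divergence of optimal values in extended DMD]{Optimal values of finite element Koopman surrogates can diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bilinear Koopman surrogate on linear finite elements of size $h$ has a mean-square error bound that is uniform in the control. An optimizer, however, selects the control after seeing the initial state. We ask whether the optimal values of the surrogate converge. For smooth costs, smooth vector fields vanishing near the boundary of a $d$-dimensional cube, and quasi-uniform meshes, an inverse inequality bounds their error by $\OO(h^{1-d/2})$. We show that this crude bound is attained for every $d\ge2$, so that convergence is guaranteed only for $d=1$. For $d\geq 3$ we give an explicit system, a nonnegative quadratic cost, and arbitrarily small periodic perturbations of the standard mesh for which the surrogate optimal value tends to $-\infty$ on a whole prescribed interior compact set, provided that the horizon is long enough. This happens even with infinitely many data. Suitably averaging the lifted initial state restores convergence in the interior, with order $2-\varepsilon$ in every dimension.
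\end{abstract}

\maketitle

\section{Introduction}

Extended Dynamic Mode Decomposition (eDMD) replaces a control-affine system
\begin{equation}\label{eq:ode}
 \dot x=g^{u(t)}(x),\qquad g^u:=g_0+\sum\nolimits_{i=1}^{n_c}u_ig_i,\qquad x(0)=x_0\in\RR^d,
\end{equation}
by a bilinear system on the span of finitely many observables. A main use of this surrogate is to approximate the optimal value
\begin{equation}\label{eq:ocp}
 V(x_0)=\inf_u J(x_0,u),\qquad J(x_0,u)=\int_0^T\ell_1(x(t;x_0,u))+\ell_2(u(t))\dd t. \tag{OCP}
\end{equation}
Let $J_h$ and $V_h$ be the surrogate counterparts for a dictionary of hat functions with mesh size $h$. Building on \cite{NPPSW,ZZ}, Schaller, Worthmann, Philipp, Peitz, and N\"uske \cite{SWPPN} gave a bound for this dictionary that is uniform in $u$ and averaged over $x_0$. It controls the first of the two quantities
\[
 \sup_u\big\|J_h(\cdot,u)-J(\cdot,u)\big\|_{L^2}
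 \qquad\text{and}\qquad
 \Big\|\sup_u|J_h(\cdot,u)-J(\cdot,u)|\Big\|_{L^2}.
\]
For optimal values one needs the second. Each control is predicted badly only on a small set of initial states, but these sets might together cover the state space. So does $V_h$ converge to $V$, at least at most initial states?

The existing theory does not decide this. Convergence in measure for a given control is discussed in \cite{Peitz}, and the estimation error has been refined in \cite{LLLK,PSBPNW}. Pointwise bounds are known for kernel dictionaries \cite{KPSSW}, whereas the finite element bounds surveyed in \cite{Survey} are of $L^2$-type. Optimality gaps are estimated in terms of a model error in \cite{CZ}. In numerical analysis, it is classical that the Galerkin method for transport equations can lose an order in $L^2$ \cite{Dupont} and that dispersive schemes are unstable in the maximum norm \cite{BTW}. Spurious waves are known to pollute smooth regions \cite{Burman}, to form caustics \cite{DSS}, to follow discrete rays \cite{BMZ}, and to spoil exact controls for the wave equation \cite{Zuazua}. None of this implies divergence for a fixed smooth cost, since large spurious waves would have to be generated first.

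Our first contribution is a negative answer. Let $d\ge3$, let $\chi$ be a smooth cut-off, and consider
\begin{equation}\label{eq:sys}
 \dot x=\chi(x)\Big[\Big(\sum\nolimits_{i=1}^du_ix_i+u_{d+1}x_1^2+u_{d+2}\Big)e_1+u_{d+3}e_2\Big],\qquad |u_i|\le1 .
\end{equation}
We use an arbitrarily small periodic perturbation of the standard triangulation and any smooth $\ell_1$ satisfying an open and dense condition, for instance $\ell_1(x)=x_1^2$. Given a compact subset of an open cube on which $\chi=1$, and $\varepsilon\in(0,\frac12)$, Theorem~\ref{thm:main} yields
\[
 -Ch^{1-d/2}\le V_h(x_0)\le C-h^{1-d/2+\varepsilon}
\]
at \emph{every} $x_0$ in this set, if $T$ is large and $h$ is small. Yet $J_h(\cdot,u)\to J(\cdot,u)$ almost everywhere for each fixed $u$. With one more input, the loss $\varepsilon$ disappears at a prescribed point (Theorem~\ref{thm:exact}). Hence $h^{1-d/2}$ is the exact worst-case order for $d\geq2$, and convergence can fail already in the plane. The reason is that the control can generate a mesh-scale wave of amplitude almost $h$, shape its phase to any finite order, and focus it at $x_0$.

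Our second contribution concerns the computed controls. Their true suboptimality can stay bounded away from zero (Corollary~\ref{cor:regret}). On the other hand, the local averaging of \cite{BS,CLSS} reduces it to $\OO(h^{2-\varepsilon})$ at interior initial states, without changing the learned matrices (Proposition~\ref{prop:repair}).

Section~\ref{sec:setting} introduces the surrogate and Section~\ref{sec:upper} contains the upper bound. Spurious waves are analyzed in Section~\ref{sec:waves} and used in Section~\ref{sec:main} to prove divergence. Section~\ref{sec:control} treats the consequences for optimal control, and Section~\ref{sec:end} concludes.

\section{Koopman generator and finite element surrogate}\label{sec:setting}

We work in a setting in which neither regularity nor the boundary causes any difficulty.

\begin{assum}\label{as:main}
The state space is $\XX=[-1,1]^d$, and $g_0,\dots,g_{n_c}$ are smooth with compact support in $\operatorname{int}\XX$. Controls are measurable with values in a compact set $\UU$. Further, $\ell_1\in C^\infty(\XX)$, and $\ell_2$ is continuous. The dictionary consists of the hat functions $\psi_j$ on a shape-regular, quasi-uniform family of triangulations of $\XX$ with mesh size of order $h$, where $1/h\in\mathbb N$.
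\end{assum}

Let $\VV=\operatorname{span}\{\psi_j\}$, let $P$ be the $L^2$-projection onto $\VV$, and let $I$ be the nodal interpolation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and complexify when convenient. The constants $c,C>0$ do not depend on $h$. In identities between functions, $\OO(\cdot)$ refers to the $L^2$-norm. We use the standard interpolation estimates \cite{BrSc} and, for $z\in\VV$,
\begin{equation}\label{eq:inv}
 \|z\|_\infty\le Ch^{-d/2}\|z\|,\quad \|\nabla z\|\le Ch^{-1}\|z\|,\quad
 \|z\|^2\le Ch^{-d}\sum\nolimits_j|\langle z,\psi_j\rangle|^2 .
\end{equation}

\subsection{The bilinear surrogate}
For a vector field $b$ vanishing near $\partial\XX$, the projected generator is $L_bz=P(b\cdot\nabla z)$, $z\in\VV$. Since $2\operatorname{Re}\langle L_bz,z\rangle=-\int|z|^2\operatorname{div}b$, solutions of $\dot z=L_{b(s)}z+f$ obey
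\begin{equation}\label{eq:stab}
 \|z(t)\|\le e^{\frac12\int_0^t\|\operatorname{div}b(s)\|_\infty\dd s}\Big(\|z(0)\|+\int_0^t\|f(s)\|\dd s\Big).
\end{equation}
The Koopman operator $\K^t\varphi=\varphi(x(t;\cdot,u))$ satisfies $\frac{\mathrm d}{\mathrm dt}\K^t\varphi=\K^t(g^{u(t)}\cdot\nabla\varphi)$. Accordingly, we define
\[
 \tfrac{\mathrm d}{\mathrm dt}\K_h^t=\K_h^tL_{g^{u(t)}},\quad \K_h^0=\operatorname{Id},\qquad
 J_h(x_0,u)=\int_0^T(\K_h^tP\ell_1)(x_0)+\ell_2(u(t))\dd t,
\]
and $V_h(x_0)=\inf_uJ_h(x_0,u)$. This is the cost obtained by propagating the lifted state $(\psi_j(x_0))_j$ with the transposed matrices. For fixed $t$, we have $\K^t\varphi=z(t)$ and $\K_h^tP\varphi=z_h(t)$, where
\begin{equation}\label{eq:transport}
 \dot z=b(s)\cdot\nabla z,\quad z(0)=\varphi,\qquad \dot z_h=L_{b(s)}z_h,\quad z_h(0)=P\varphi,
\end{equation}
and $b(s)=g^{u(t-s)}$. Thus the last piece of a control acts first on the observable. The evolution equation in \cite{SWPPN} is written without this time reversal, which is needed when the vector fields do not commute.

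\subsection{Finite data}
For $\bar u\in\{0,e_1,\dots,e_{n_c}\}$, the matrix of $L_{g^{\bar u}}$ is $\mathbf C^{-1}\mathbf A$, where $\mathbf C_{jl}=\langle\psi_l,\psi_j\rangle$ and $\mathbf A_{jl}=\langle g^{\bar u}\cdot\nabla\psi_l,\psi_j\rangle$. In eDMD, these integrals are replaced by Monte Carlo estimates $\tilde{\mathbf C},\tilde{\mathbf A}$ from $m$ independent uniform samples. The resulting generators are combined affinely in $u$. We denote the corresponding propagator by $\tilde\K^t_{h,m}$.

\section{Optimal values: Upper bound}\label{sec:upper}

The following estimates use standard arguments. We include them because the second one will turn out to be sharp.

\begin{prop}\label{prop:upper}
Let Assumption~\ref{as:main} hold and let $\varphi\in C^\infty(\XX)$. Then
\[
 \sup_{u}\sup_{t\le T}\|\K_h^tP\varphi-\K^t\varphi\|\le Ch
 \qquad\text{and}\qquad \sup_{\XX}|V_h-V|\le Ch^{1-d/2}.
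\]
For each fixed $u$, $J_h(\cdot,u)\to J(\cdot,u)$ almost everywhere. Moreover, if $\delta\in(0,1)$ and $m\ge Ch^{-2d-6}/\delta$, then, with probability at least $1-\delta$,
\begin{equation}\label{eq:data}
 \sup_u\sup_{t\le T}\|\tilde\K_{h,m}^t-\K_h^t\|\le Ch^2 .
\end{equation}
\end{prop}

\begin{proof}
In \eqref{eq:transport}, we have $L_bIz-I\dot z=\OO(h)$ and $P\varphi-I\varphi=\OO(h^2)$. So \eqref{eq:stab} gives $\|z_h-Iz\|\le Ch$, and \eqref{eq:inv} gives $\|z_h-z\|_\infty\le Ch^{1-d/2}$. This proves both bounds. Almost everywhere convergence follows from $\sum_h\|J_h(\cdot,u)-J(\cdot,u)\|^2<\infty$.

The matrices have $\OO(h^{-d})$ possibly nonzero entries, each an integral over a set of measure $\OO(h^d)$. Hence $\mathbb E\|\tilde{\mathbf C}-\mathbf C\|_F^2+h^2\,\mathbb E\|\tilde{\mathbf A}-\mathbf A\|_F^2\le C/m$. By Markov's inequality, $\|\tilde{\mathbf C}-\mathbf C\|+h\|\tilde{\mathbf A}-\mathbf A\|\le ch^{d+3}$ holds for all $\bar u$ with the stated probability and a small $c$. The eigenvalues of $\mathbf C$ are of order $h^d$, and $\|\mathbf A\|\le Ch^{d-1}$. So the generators differ by $\OO(h^2)$, and \eqref{eq:stab} with Gronwall's inequality yields \eqref{eq:data}.
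\end{proof}

\section{Spurious waves: Generation and focusing}\label{sec:waves}

In this section and the next, $d\ge2$. We fix an open cube $\Omega$ with $\overline\Omega\subset\operatorname{int}\XX$ and a real $\chi\in C_c^\infty(\operatorname{int}\XX)$ with $\chi=1$ on $\Omega$.

\subsection{The mesh and its dispersion relation}
The standard (Kuhn) triangulation of $\RR^d$ consists of the simplices with vertices $j,\ j+e_{\pi(1)},\ j+e_{\pi(1)}+e_{\pi(2)},\dots$, where $j\in\ZZ^d$ and $\pi$ is a permutation. We keep its connectivity and move the node $j$ to
\begin{equation}\label{eq:mesh}
 \ny_j=j+\sigma\cos(\theta n(j))\,(e_1+e_2),\qquad n(j)=j_1+j_2,\quad\theta=2\pi/5 .
\end{equation}
Let $\phi_j$ be the hat functions of this periodic mesh. On $\XX$ we use the interior nodes $\nx_j=h\ny_j$ and the unmoved boundary nodes $\nx_j=hj$. For small $\sigma$ these meshes satisfy Assumption~\ref{as:main}. For small $h$ we have $\psi_j=\phi_j(\cdot/h)$ near $\operatorname{supp}\chi$.

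We index $\CC^5$ by $\ZZ/5\ZZ$. For $\xi,v\in\RR^d$, define $5\times5$ matrices by
\begin{align*}
 (M(\xi)p)_{n(j)}&=\sum\nolimits_l\langle\phi_l,\phi_j\rangle e^{\ii\xi\cdot(\ny_l-\ny_j)}p_{n(l)},\\
 (A_v(\xi)p)_{n(j)}&=\sum\nolimits_l\langle\partial_v\phi_l,\phi_j\rangle e^{\ii\xi\cdot(\ny_l-\ny_j)}p_{n(l)} .
\end{align*}
Then $M$ is Hermitian positive definite and $A_v$ is skew-Hermitian. So $D_v:=M(0)^{-1}A_v(0)$ is skew-adjoint with respect to $M(0)$. For a real symmetric matrix $Q$ and $q(y)=\frac12y^\top Qy$, the interpolation error $Iq-q$ on the mesh \eqref{eq:mesh} is periodic. We may therefore define $r_v(Q)\in\RR^5$ by
\[
 (M(0)r_v(Q))_{n(j)}=\langle\partial_v(Iq-q),\phi_j\rangle .
\]
Finally, put $w=e_1-e_2$.

\begin{lem}\label{lem:bloch}
There are $\sigma_0>0$ and open balls $B\ni0$ and $B_*\subset B$ such that the following holds for $0<\sigma\le\sigma_0$.
\begin{enumerate}
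\item[(a)] $D_{e_1}$ has five distinct eigenvalues, its kernel consists of the constant vectors, and $D_w=0$.
\item[(b)] On $B$ there is a smooth simple eigenpair $A_{e_1}p=\ii\omega Mp$ with $p^*Mp=1$ and real $\omega\neq0$. The modulus of
\[
 \Xi(\xi,y):=\sum\nolimits_j\phi_j(y)e^{\ii\xi\cdot(\ny_j-y)}p_{n(j)}(\xi)
\]
has a positive lower bound on $B\times\RR^d$.
\item[(c)] $\partial_1\omega$, $\partial_1^2\omega$, and $\det\nabla^2\omega$ have no zeros in $B_*$.
\item[(d)] The linear functional $\Gamma(Q):=p(0)^*M(0)r_w(Q)$ is nonzero on every diagonal matrix with $Q_{11}\ne Q_{22}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use two properties of the mesh. First, every simplex projects onto a triangle of the planar mesh. So, for functions of $(y_1,y_2)$, interpolants and inner products with $\phi_j$ can be computed with $d=2$. Second, the reflection $y_1\leftrightarrow y_2$ preserves the mesh and $n(j)$, and reverses $w$. Hence $D_w=0$, and $r_w(Q)=0$ whenever $q$ is even under this reflection.

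Consider $\sigma=0$. The vectors $(e^{\ii r\theta n})_n$, $r=0,\dots,4$, are eigenvectors of $M^{-1}A_{e_1}$ with eigenvalues $\ii\omega_0(\xi+r\theta(e_1+e_2))$. Here $\ii\omega_0$ is the real-analytic scalar symbol of the standard mesh. Its planar stencils give
\[
 \omega_0(\xi_1,\xi_2,0,\dots,0)=\frac{2\,(2\sin\xi_1-\sin\xi_2+\sin(\xi_1+\xi_2))}{3+\cos\xi_1+\cos\xi_2+\cos(\xi_1+\xi_2)} .
\]
At $\xi=0$, the five values of $\omega_0$ are $0$, $\pm1.09\ldots$, and $\pm0.42\ldots$. We select the branch $r=1$. Up to normalization, $\Xi(0,y)$ is a convex combination of three consecutive powers of $e^{\ii\theta}$, so its modulus is at least $\cos\theta>0$. Constants lie in the kernel for every $\sigma$. Now (a) and (b) follow by perturbation of simple eigenvalues, for small $B$ and $\sigma_0$.

By analyticity and perturbation, (c) follows once none of $\partial_1\omega_0$, $\partial_1^2\omega_0$, $\det\nabla^2\omega_0$ vanishes identically. For $\sigma=0$ we have $\phi_0(y)=\int_0^1\mathbf 1_{[0,1]^d}(y+t(1,\dots,1))\dd t$. With $\xi_{d+1}:=-\sum_{i\le d}\xi_i$, Poisson summation gives
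\[
 \omega_0(\xi)=\xi_1+\frac{\sum_{l\in\ZZ^d}2\pi l_1\,\hat\phi_0(\xi+2\pi l)^2}{\sum_{l\in\ZZ^d}\hat\phi_0(\xi+2\pi l)^2},
 \qquad \hat\phi_0(\xi)=\prod_{i=1}^{d+1}\frac{\sin(\xi_i/2)}{\xi_i/2}.
\]
The denominator is $1+\OO(|\xi|^2)$. Put $l_{d+1}=-\sum_{i\le d}l_i$. The terms in which at least three of $l_1,\dots,l_{d+1}$ are nonzero sum to $\OO(|\xi|^6)$. Every other nonzero term of the numerator has $2\pi l_1=-2\pi l_i=N\neq0$ for one $i\ge2$, and equals
\[
 \xi_1^2\xi_i^2\big(N^{-3}+2(\xi_i-\xi_1)N^{-4}+\OO(|N|^{-3}|\xi|^2)\big).
\]
Summing over $N\in2\pi\ZZ\setminus\{0\}$, we obtain
\[
 \omega_0=\xi_1+\tfrac1{360}W+\OO(|\xi|^6),\qquad W=\xi_1^2\sum\nolimits_{i=2}^{d+1}\xi_i^2(\xi_i-\xi_1).
\]
On the $\xi_1$-axis this is $\xi_1-\xi_1^5/180+\dots$, which settles $\partial_1\omega_0$ and $\partial_1^2\omega_0$. In the coordinates $\zeta=(\xi_2,\dots,\xi_{d+1})$ we have $W=(\sum\zeta_i)^2\sum\zeta_i^3+(\sum\zeta_i)^3\sum\zeta_i^2$. By symmetry, the Hessian of $W$ at $\zeta=(1,\dots,1)$ preserves the span of this vector and its orthogonal complement. It is positive on the former by homogeneity, and on the latter because $\sum\zeta_i$ is constant in those directions. So $\nabla^2\omega_0$ is invertible at small nonzero multiples of this point.

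For (d), put $y_\pm=y_1\pm y_2$. By the reflection symmetry it suffices to treat $q=y_1^2-y_2^2=y_+y_-$. Since $I$ reproduces affine functions, we may shift the origin to a node $j$ with $n(j)=n$. In the coordinates $(y_+,y_-)$, its six neighbors are $(\Delta_{\pm2},0)$, $(\Delta_1,\pm1)$, and $(\Delta_{-1},\pm1)$, where
\[
 \Delta_r=r+2\sigma\big(\cos(\theta(n+r))-\cos(\theta n)\big).
\]
Note that $\partial_w=2\partial_{y_-}$ and $\mathrm dy=\frac12\mathrm dy_+\mathrm dy_-$. Integration over the six triangles gives
\begin{align*}
 \langle\partial_wIq,\phi_j\rangle&=\tfrac13(\Delta_1\Delta_2-\Delta_{-1}\Delta_{-2}),\\
 \langle\partial_wq,\phi_j\rangle&=\tfrac1{12}(\Delta_1^2+\Delta_1\Delta_2+\Delta_2^2-\Delta_{-1}^2-\Delta_{-1}\Delta_{-2}-\Delta_{-2}^2).
\end{align*}
The difference is $-\frac23\sigma(1-\cos\theta)^2\cos(\theta n)+\OO(\sigma^2)$. Since $p_n(0)=ce^{\ii\theta n}+\OO(\sigma)$, we get $\Gamma(Q)\neq0$ for small $\sigma>0$.
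\end{proof}

We fix $\sigma\in(0,\sigma_0]$ and $\xi_*\in B_*$. For a $\CC^5$-valued function $Y$ and a real function $S$, let $[Y,S]\in\VV$ have the nodal values $Y_{n(j)}(\nx_j)e^{\ii S(\nx_j)/h}$. We abbreviate $[Y]=[Y,0]$.

\subsection{Generating a wave}
Motion along $e_1$ creates errors of order $h^2$ only, whereas motion along $w$ creates a wave of order $h$. Averaging over short pulses isolates one component of this wave.

\begin{lem}\label{lem:source}
Let $\varphi\in C^\infty(\XX)$ be real and put $Y_\varphi=\chi\,r_w(\nabla^2\varphi)$.
\begin{enumerate}
\item[(a)] Let $b(s)=\chi a(s,\cdot)e_1$ in \eqref{eq:transport}, with $a$ smooth in $x$ and piecewise constant in $s$. Then $z_h=Iz+\OO(h^2)$. The constant depends only on bounds for the time and for finitely many spatial derivatives of $a$ and $\varphi$.
\item[(b)] If $b=\chi w$ and $|\tau|\le1$, then $z_h(\tau)=Iz(\tau)+\tau h[Y_\varphi]+\OO(\tau^2h+h^2)$.
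\item[(c)] For $\eta=(\eta_0,\eta')\in\RR^{1+d}$, put $a_\eta=\eta_0+\eta'\cdot x$ and $F_\eta=\exp(hL_{\chi a_\eta e_1})$. For every $\beta\in C_c^\infty(\Omega;\CC)$ there is a Schwartz function $\hat f$ with
\[
 \int_{|\eta|\le h^{-1/2}}\hat f(\eta)F_\eta[Y_\varphi]\dd\eta=[\beta\,\Gamma(\nabla^2\varphi)\,p(0)]+\OO(h).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For smooth $a,Y,z$ and $v\in\{e_1,w\}$, we have
\begin{align}
 hL_{\chi av}[Y]&=[\chi aD_vY]+\OO(h\|a\|_{C^1}\|Y\|_{C^1}),\label{eq:two1}\\
 L_{\chi av}Iz&=I(\chi a\,\partial_vz)+h[\chi a\,r_v(\nabla^2z)]+\OO(h^2).\label{eq:two2}
\end{align}
To see this, test with $\psi_j$ and use the last inequality of \eqref{eq:inv}. In \eqref{eq:two1}, freeze $\chi a$ and $Y$ at $\nx_j$. In \eqref{eq:two2}, first replace $I(\chi a\partial_vz)$ by $\chi a\partial_vz$. In the resulting term $\chi a\,\partial_v(Iz-z)$, freeze $\chi a$ and replace $z$ by its quadratic Taylor polynomial at $\nx_j$. Each of these replacements costs $\OO(h^2)$ pointwise, and what remains is the definition of $r_v$.

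(a) The entries of $M(0)r_{e_1}(Q)$ sum to the integral of $\partial_1(Iq-q)$ over a period cell, which is zero. By Lemma~\ref{lem:bloch}(a) we can thus solve $D_{e_1}Z=-r_{e_1}(\nabla^2z)$, with $Z$ linear in $\nabla^2z$. By \eqref{eq:two1} and \eqref{eq:two2}, $Iz+h^2[Z]$ solves the equation for $z_h$ up to $\OO(h^2)$. Apply \eqref{eq:stab}.

(b) Since $D_w=0$, \eqref{eq:two1} gives $\|L_{\chi w}[Y_\varphi]\|\le C$. Also, $\nabla^2z(s)=\nabla^2\varphi+\OO(|s|)$. By \eqref{eq:two2}, $Iz(s)+sh[Y_\varphi]$ solves the equation up to $\OO(|s|h+h^2)$. Apply \eqref{eq:stab}, forward or backward in time.

(c) The $C^1$-norm of $e^{s\chi a_\eta D_{e_1}}Y_\varphi$ is $\OO(1+|\eta|)$ for $0\le s\le1$, since $D_{e_1}$ is skew-adjoint. For $h|\eta|\le1$, \eqref{eq:two1} and \eqref{eq:stab} therefore give
\[
 F_\eta[Y_\varphi]=[e^{\chi a_\eta D_{e_1}}Y_\varphi]+\OO(h(1+|\eta|)^2).
\]
Choose $f_0\in C_c^\infty(\RR\setminus\{0\})$ with $f_0(\omega(0))=1$ and $f_0(\lambda)=0$ for the other eigenvalues $\ii\lambda$ of $D_{e_1}$. Write the test function $f(\zeta_0,\zeta')=f_0(\zeta_0)\beta(\zeta'/\zeta_0)$ as $\int\hat f(\eta)e^{\ii\eta\cdot\zeta}\dd\eta$. On the eigenspace of $\ii\lambda$, the matrix $\int\hat f(\eta)e^{\chi a_\eta D_{e_1}}\dd\eta$ acts as $f(\lambda\chi(x),\lambda\chi(x)x)=f_0(\lambda)\beta(x)$. Hence it equals $\beta\,p(0)p(0)^*M(0)$. The region $|\eta|>h^{-1/2}$ contributes $\OO(h)$ to this integral.
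\end{proof}

\subsection{Steering its phase}
A \emph{stage} consists of a compact time interval, a real smooth function $a$, a ray $x(s)\in\Omega$, and a real smooth phase $S$ defined near the graph of the ray, such that $\nabla S\in B$ and
\begin{equation}\label{eq:eikonal}
 \partial_sS=a\,\omega(\nabla S),\qquad \dot x=-a\,(\nabla\omega)(\nabla S).
\end{equation}
We require that $a$ is nowhere zero, or affine and nonconstant, or of the form $\pm(x_1-\text{const})^2$. A \emph{path} is a finite concatenation of stages with matching rays and phases. Its propagator is that of $\dot z=L_{\chi ae_1}z$.

The next lemma is a Bloch wave WKB construction in the spirit of \cite{BLP}. It needs a modification because all five bands collide at the zeros of $a$.

\begin{lem}\label{lem:wkb}
Let a path with propagator $U_0$ lead from $(\hat x,S_0)$ to $(\bar x,S_1)$. There are a local diffeomorphism $\Lambda$ with $\Lambda(\bar x)=\hat x$ and a smooth function $\mu$ without zeros such that, for every smooth $\beta_0$ supported close enough to $\hat x$,
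\[
 U_0[\beta_0p(\nabla S_0),S_0]=[\beta_1p(\nabla S_1),S_1]+\OO(h^{1/12}),\qquad\beta_1=\mu\cdot(\beta_0\circ\Lambda).
\]
\end{lem}

\begin{proof}
By \eqref{eq:stab} it suffices to treat one stage. Put $E=\ii\omega M-A_{e_1}$ and evaluate all symbols at $\xi=\nabla S$. Let $z=[Y,S]$ with $Y$ supported near the ray. Taylor expansion at $\nx_j$ and \eqref{eq:eikonal} give
\begin{equation}\label{eq:wkb}
 h^{-d}e^{-\ii S(\nx_j)/h}\langle\dot z-a\partial_1z,\psi_j\rangle
 =\big(h^{-1}aEY+\mathcal RY\big)_{n(j)}(\nx_j)+\OO(h\|Y\|_{C^2}),
\end{equation}
where the norm is taken in $(s,x)$ and
\[
 \mathcal RY=M\partial_sY-\ii a\sum\nolimits_i(\ii\omega\,\partial_{\xi_i}M-\partial_{\xi_i}A_{e_1})\partial_{x_i}Y+\mathcal R_0Y
\]
with a smooth matrix function $\mathcal R_0$. If $\mathcal RY$ is omitted, \eqref{eq:wkb} holds with remainder $\OO(\|Y\|_{C^1})$.

Take $Y_0=\beta p$, so that $EY_0=0$. Differentiating $Ep=0$ and using $p^*E=0$ yields $p^*(\ii\omega\partial_{\xi_i}M-\partial_{\xi_i}A_{e_1})p=-\ii\partial_i\omega$. Therefore
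\[
 p^*\mathcal RY_0=\partial_s\beta-a\,\nabla\omega\cdot\nabla\beta+\gamma_0\beta
\]
with a smooth $\gamma_0$. We let $\beta$ solve $p^*\mathcal RY_0=0$ with initial value $\beta_0$. The method of characteristics gives the stated form of $\beta_1$. The range of $E$ is $p^\perp$, so there is a smooth $Z$, supported in $\operatorname{supp}\beta$, with $EZ=-\mathcal RY_0$.

Let $\vartheta$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Put $Y_1=a^{-1}\vartheta(h^{-1/3}a)Z$. Then $\|Y_1\|_{C^1}\le Ch^{-2/3}$. For $Y=Y_0+hY_1$, the left-hand side of \eqref{eq:wkb} equals
\[
 \big((1-\vartheta(h^{-1/3}a))\mathcal RY_0\big)_{n(j)}(\nx_j)+\OO(h^{1/3}).
\]
The first term is bounded and vanishes unless $|a(\nx_j)|\le2h^{1/3}$. For the admissible functions $a$, this concerns $\OO(h^{-d+1/6})$ nodes. So the residual is $\OO(h^{1/12})$ by \eqref{eq:inv}, and \eqref{eq:stab} completes the proof.
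\end{proof}

Let $\mathcal P=\operatorname{span}\{1,x_1,\dots,x_d,x_1^2\}$. This space is translation invariant. After rescaling time, stages with $a\in\mathcal P$ are realized by constant controls in \eqref{eq:sys}. The fields $\partial_1,x_1\partial_1,x_1^2\partial_1$ span a Lie algebra of dimension three. Owing to dispersion, their discrete symbols generate much more.

\begin{lem}\label{lem:lens}
Let $\hat x,\bar x\in\Omega$ and $k\in\mathbb N$. Starting from $(\hat x,0)$, paths with all $a\in\mathcal P$ can reach $\bar x$
\begin{enumerate}
\item[(a)] with an affine phase of gradient $\xi_*$;
\item[(b)] with a phase $S_*+\text{\rm const}+\OO(|x-\bar x|^{k+1})$, for any given real smooth $S_*$ with $\nabla S_*(\bar x)=\xi_*$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that the ray is at $y$ and $S$ is affine with gradient $\xi$. The choice $a=e\cdot(x-y)$ keeps the ray fixed and $S$ affine, and gives $\dot\xi=\omega(\xi)e$. Thus any $\xi\in B$ can be reached. The choice $a=\pm1$ keeps $\xi$ and moves the ray along $\mp\nabla\omega(\xi)$. By Lemma~\ref{lem:bloch}(c), $\nabla\omega(B_*)$ is open and so contains a basis. A polygon in $\Omega$ with these directions joins $\hat x$ to $\bar x$.

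(b) Apply (a) and shift $\bar x$ to the origin. Let $\mathcal J$ be the set of real polynomials $S$ of degree at most $k$ with $S(0)=0$ and $\nabla S(0)\in B_*$. It is a connected manifold. For smooth $H(x,\xi)$ with $H(0,\cdot)=0$, let $X_H(S)$ be the Taylor polynomial of degree $k$ of $H(x,\nabla S(x))$. Since $\nabla_\xi H=\OO(|x|)$, this polynomial does not change when $\OO(|x|^{k+1})$ is added to $S$. So the $k$-jet of a solution of $\partial_sS=H(x,\nabla S)$ follows the vector field $X_H$ on $\mathcal J$.

Such a solution exists near $x=0$ along every compact integral curve in $\mathcal J$. Indeed, the characteristic flow $\dot x=-\nabla_\xi H$, $\dot\xi=\nabla_xH$ preserves the fibre $\{x=0\}$. The transported graph of $\nabla S$ hence stays transversal to this fibre and remains locally a graph. By the Rashevskii--Chow theorem \cite[Chapter~5]{AS}, any two points of a connected manifold are joined by finitely many forward or backward integral curves of a bracket-generating family. It thus suffices to show that the fields $X_H$ with $H\in\{x_1\omega,\dots,x_d\omega,x_1^2\omega\}$ are bracket generating.

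In $DX_G\,X_H-DX_H\,X_G$ the terms containing $\nabla^2S$ cancel. Hence
\[
 [X_H,X_G]=X_{\{H,G\}},\qquad\{H,G\}=\nabla_xH\cdot\nabla_\xi G-\nabla_\xi H\cdot\nabla_xG .
\]
Let $\mathfrak g_n$ consist of the elements of the generated Lie algebra that are homogeneous polynomials of degree $n$ in $x$. Fix $\bar\xi\in B_*$ and write $'=\partial_{\xi_1}$.

We claim that $\mathfrak g_n$ contains some $x_1^nf(\xi)$ with $f(\bar\xi)\ne0$. This is clear for $n=1,2$. Besides $x_1^2\omega$, the space $\mathfrak g_2$ contains $x_1^2\omega\omega'=-\{x_1\omega,x_1^2\omega\}$. The brackets of both with $x_1^nf$ are products of $x_1^{n+1}$ and a function of $\xi$, and
\[
 \{x_1^2\omega\omega',x_1^nf\}-\omega'\{x_1^2\omega,x_1^nf\}=-n\,\omega\omega''f\,x_1^{n+1}.
\]
So they do not both vanish at $\bar\xi$, and the claim follows by induction.

Let $\mathcal M_n$ be the span of $\mathfrak g_n$ over the germs of smooth functions of $\xi$ at $\bar\xi$. It contains $x_1^n$, and by the Leibniz rule it is invariant under $\{x_i\omega,\cdot\}$. For $i\ge2$,
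\[
 -\{x_i\omega,x^\alpha\}=\alpha_1\omega'x^{\alpha-e_1+e_i}+\sum\nolimits_{r\ge2}\alpha_r\,\partial_r\omega\;x^{\alpha-e_r+e_i}.
\]
Since $\omega'\ne0$, downward induction on $\alpha_1$ shows that $\mathcal M_n$ contains all monomials of degree $n$. Hence, for $|\alpha|=n$, some $G\in\mathfrak g_n$ has $G(x,\bar\xi)=x^\alpha$. If $\nabla S(0)=\bar\xi$, then $X_G(S)=x^\alpha+\OO(|x|^{n+1})$. For $1\le|\alpha|\le k$ these vectors span the tangent space of $\mathcal J$.
\end{proof}

\subsection{Focusing}
Fix $x_0\in\Omega$, and choose $t_0>0$ so small that $\bar x:=x_0+t_0\nabla\omega(\xi_*)$ lies in $\Omega$. For even $k>12d$, put
\[
 \Theta_k(\xi)=\xi\cdot x_0+t_0\omega(\xi)-|\xi-\xi_*|^k .
\]
We also allow $k=\infty$, in which case the last term is omitted and $d/k=0$. By Lemma~\ref{lem:bloch}(c), $\nabla\Theta_k$ is a local diffeomorphism taking $\xi_*$ to $\bar x$. Let $S_k$ be the local Legendre transform, $S_k(x)=\xi\cdot x-\Theta_k(\xi)$ for $x=\nabla\Theta_k(\xi)$.

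\begin{prop}\label{prop:focus}
Let a path with propagator $U_0$ lead from $(\hat x,0)$ to $(\bar x,S)$. Suppose that $S-S_k=\text{\rm const}+\OO(|x-\bar x|^{k+1})$ or, if $k=\infty$, that $S-S_k$ is constant near $\bar x$. Put $U=\exp(t_0L_{\chi e_1})U_0$. If $\beta_0\ge0$ is smooth, has sufficiently small support, and $\beta_0(\hat x)=1$, then
\[
 \big|(U[\beta_0p(0)])(x_0)\big|\ge ch^{d/k-d/2}\qquad\text{for all small }h.
\]
This holds uniformly under small common translations of $x_0$, $\beta_0$, and the path.
\end{prop}

\begin{proof}
Let $\Theta$ be the local Legendre transform of $S$. Since $\nabla\Theta=(\nabla S)^{-1}$, it agrees with $\Theta_k$ at $\xi_*$ in the same sense as $S$ agrees with $S_k$. For smooth $\alpha$ supported near $\xi_*$, consider the nodal values
\[
 z_j(s)=h^{-d/2}\int\alpha(\xi)\,e^{\ii(\xi\cdot h\ny_j-\Theta(\xi)+s\omega(\xi))/h}p_{n(j)}(\xi)\dd\xi .
\]
They solve the Galerkin equations for the field $e_1$ on the infinite mesh exactly. By stationary phase \cite[Theorems~7.7.1 and~7.7.6]{Hor}, uniformly for $x=h\ny_j\in\XX$,
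\[
 z_j(0)=c_0\big(|\det\nabla^2\Theta|^{-1/2}\alpha\,p_{n(j)}\big)(\nabla S(x))\,e^{\ii S(x)/h}+\OO(h).
\]
Here $c_0\in\CC\setminus\{0\}$, and the main term is zero away from $\bar x$. Choose $\alpha$ such that the main term is the nodal value of $[\beta_1p(\nabla S),S]$ from Lemma~\ref{lem:wkb}.

For $0\le s\le t_0$, the phase is stationary only if $x=\nabla\Theta(\xi)-s\nabla\omega(\xi)$. These points are close to the segment $[x_0,\bar x]\subset\Omega$. Outside a small neighborhood of the segment, $z_j$ and $\dot z_j$ are smaller than any power of $h$. Discard the nodal values outside a slightly larger neighborhood, still compactly contained in $\Omega$. This gives $z(s)\in\VV$ with $\dot z=L_{\chi e_1}z+\OO(h)$. Lemma~\ref{lem:wkb}, \eqref{eq:stab}, and \eqref{eq:inv} now yield
\begin{equation}\label{eq:osc}
 h^{d/2}(U[\beta_0p(0)])(x_0)=\int\alpha(\xi)\,\Xi(\xi,x_0/h)\,e^{\ii R(\xi)/h}\dd\xi+\OO(h^{1/12}),
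\end{equation}
where $R=\xi\cdot x_0+t_0\omega-\Theta$. Recall that $|\Xi|\ge c$, and note that the $\xi$-derivatives of $\Xi$ near $\xi_*$ are bounded uniformly in its second argument.

If $k=\infty$, then $R$ is constant. Moreover, $\alpha$ is a nonnegative function times a fixed smooth function without zeros. For small support, the argument of $\alpha\Xi$ varies by less than $\pi/2$. So the integral is bounded away from zero.

If $k<\infty$, then $R-R(\xi_*)=|\xi-\xi_*|^k+\OO(|\xi-\xi_*|^{k+1})$. In polar coordinates around $\xi_*$, the function $\varrho=(R-R(\xi_*))^{1/k}$ is a smooth radial coordinate up to $\varrho=0$. Up to a unimodular factor, the integral becomes
\[
 \int_0^\infty\varrho^{d-1}G(\varrho)e^{\ii\varrho^k/h}\dd\varrho=c_{d,k}G(0)h^{d/k}+\OO(h^{(d+1)/k}),\qquad c_{d,k}\ne0,
\]
by Erd\'elyi's endpoint expansion \cite[Section~2.9]{Erd}. Here $G$ ranges over a bounded subset of $C_c^\infty([0,\infty))$, and $|G(0)|=|\mathbb S^{d-1}|\,|\alpha(\xi_*)\Xi(\xi_*,x_0/h)|\ge c$. Since $d/k<1/12$, this term dominates the remainder in \eqref{eq:osc}.

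None of the constants depends on the position of the data relative to the mesh. This proves the last assertion.
\end{proof}

\section{Optimal values: Divergence}\label{sec:main}

We can now prove the main result. By Lemma~\ref{lem:bloch}(d), its hypothesis on $\ell_1$ is open and dense in $C^\infty(\XX)$, and holds for $\ell_1=\sum_iq_ix_i^2$ whenever $q_1\ne q_2$.

\begin{thm}\label{thm:main}
Let $d\ge2$. Consider system~\eqref{eq:sys} on the meshes~\eqref{eq:mesh} with $0<\sigma\le\sigma_0$. Let $\ell_2$ be continuous, and let $\ell_1$ be smooth with $\Gamma(\nabla^2\ell_1)\not\equiv0$ on $\Omega$. For every compact $\XX_0\subset\Omega$ and every $\varepsilon>0$ there are $T_0,h_0>0$ with the following property. For all $T\ge T_0$, $h\le h_0$, and $x_0\in\XX_0$, some piecewise constant control satisfies
\[
 J_h(x_0,u)\le J(x_0,u)-h^{1-d/2+\varepsilon}.
\]
The number of pieces is bounded independently of $h$ and $x_0$. In particular, if $d\ge3$ and $T$ is large enough, then $V_h\to-\infty$ uniformly on $\XX_0$.
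\end{thm}

\begin{proof}
Choose an even $k>12d$ with $2d/k<\varepsilon$, and $\hat x\in\Omega$ with $\Gamma(\nabla^2\ell_1(\hat x))\ne0$. Given $x_0$, Lemma~\ref{lem:lens}(b) provides a path as in Proposition~\ref{prop:focus}. Take $\beta_0$ supported where $\Gamma(\nabla^2\ell_1)\ne0$. Translates of these data serve a whole neighborhood of $x_0$, and finitely many such neighborhoods cover $\XX_0$. All constants below are therefore uniform on $\XX_0$. They are also independent of $T$.

Put $\gamma(\eta)=(UF_\eta[Y_{\ell_1}])(x_0)$. This number is real, and $|\gamma(\eta)|\le Ch^{-d/2}$ for $|\eta|\le h^{-1/2}$. Lemma~\ref{lem:source}(c) with $\beta=\beta_0/\Gamma(\nabla^2\ell_1)$ gives
\[
 \int_{|\eta|\le h^{-1/2}}\hat f(\eta)\gamma(\eta)\dd\eta=(U[\beta_0p(0)])(x_0)+\OO(h^{1-d/2}).
\]
Since $\|\hat f\|_{L^1}\le C$, Proposition~\ref{prop:focus} yields a single $\eta$ with
\[
 |\eta|\le h^{-1/2}\qquad\text{and}\qquad|\gamma(\eta)|\ge c_1h^{d/k-d/2}.
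\]

For $|\tau|\le1$, the product $UF_\eta\exp(\tau L_{\chi w})$ is the surrogate Koopman operator of an admissible piecewise constant control, whose pieces are read from left to right. The number of pieces is bounded, and the total duration is at most a constant $T_1$. Extend this control by zero, and let
\[
 \mathcal E(t)=(\K_h^tP\ell_1)(x_0)-\ell_1(x(t;x_0,u)).
\]
Before the piece along $w$, all vector fields are parallel to $e_1$. There Lemma~\ref{lem:source}(a) and \eqref{eq:inv} give $|\mathcal E(t)|\le Ch^{2-d/2}$. Now suppose that the piece along $w$ has acted for a signed time $\tau'$. Apply Lemma~\ref{lem:source}(b), and then Lemma~\ref{lem:source}(a) to the smooth part $z(\tau')$. We obtain
\begin{equation}\label{eq:error}
 \mathcal E(t)=\tau'h\,\gamma(\eta)+\OO\big(\tau'^2h^{1-d/2}+h^{2-d/2}\big).
\end{equation}
So this piece contributes $\OO(\tau^2h^{1-d/2}+h^{2-d/2})$ to $\int\mathcal E$. Afterwards, \eqref{eq:error} holds with $\tau'=\tau$, because the system has no drift.

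Choose $\tau=-c_2h^{d/k}\operatorname{sign}\gamma(\eta)$. For every sufficiently small fixed $c_2>0$, all small $h$, and all $T\ge T_1+1$, we conclude that
\begin{equation}\label{eq:final}
 J_h(x_0,u)-J(x_0,u)=\int_0^T\mathcal E(t)\dd t\le-\tfrac12c_1c_2(T-T_1)\,h^{1-d/2+2d/k}.
\end{equation}
This proves the estimate. For the last assertion, take $\varepsilon<\frac12$ and note that $J$ is bounded for fixed $T$.
\end{proof}

One additional input produces a perfect focus at a given point.

\begin{thm}\label{thm:exact}
Let $d\ge2$, $0<\sigma\le\sigma_0$, and $x_0\in\Omega$. There are a smooth function $a_*$ and a number $b_*$ with the following property. Add the term $u_{d+4}\chi a_*e_1$, $|u_{d+4}|\le1$, to \eqref{eq:sys}, and let $\ell_1(x)=(x_1-b_*)^2$ and $\ell_2(u)=|u|^2$. Then, on the meshes~\eqref{eq:mesh}, for large $T$ and small $h$,
\[
 V_h(x_0)\le-ch^{1-d/2}<0\le V(x_0).
\]
Consequently, $V_h\to V$ holds pointwise for all problems and meshes satisfying Assumption~\ref{as:main} if and only if $d=1$.
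\end{thm}

\begin{proof}
Cut off the nonaffine part of $S_\infty$ at a small distance $r$ from $\bar x$. This gives a smooth function $\Phi$ on $\RR^d$ that equals $S_\infty$ near $\bar x$, is affine with gradient $\xi_*$ for $|x-\bar x|\ge r$, and satisfies $|\nabla\Phi-\xi_*|\le Cr$. Put
\[
 a_*=\omega(\xi_*)/\omega(\nabla\Phi).
\]
Then $S=\Phi+s\,\omega(\xi_*)+\text{const}$ solves \eqref{eq:eikonal} with $a=a_*$. Its rays have velocity $-\nabla\omega(\xi_*)+\OO(r)$, and $\nabla\omega(\xi_*)\neq0$. For small $r$, the ray arriving at $\bar x$ therefore comes from a point of $\Omega$ at distance $2r$, where $S$ is affine with gradient $\xi_*$. Lemma~\ref{lem:lens}(a) joins $(\hat x,0)$ to this point, for any fixed $\hat x\in\Omega$. We obtain a path as in Proposition~\ref{prop:focus} with $k=\infty$.

Let $b_*$ be the first coordinate of the true state reached from $x_0$ under the control realizing $U$. This control does not depend on $\ell_1$, and $\Gamma(\nabla^2\ell_1)$ is a nonzero constant. So \eqref{eq:final} holds with $k=\infty$. The two remaining pieces move the true state by $\OO(h^{1/2}+c_2)$, whence $J(x_0,u)\le C+CT(h+c_2^2)$. Choose $c_2$ small, then $T$ large and $h$ small. The last assertion follows together with Proposition~\ref{prop:upper}.
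\end{proof}

\begin{rem}\label{rem:data}
On the event \eqref{eq:data}, passing to the data-based surrogate changes $J_h$ by $\OO(h^{2-d/2})$, uniformly in $x_0$ and $u$. This is negligible in \eqref{eq:final}. For fixed $T$ and small $h$, the estimates of both theorems thus hold for eDMD with probability at least $1-\delta$ whenever $m\ge Ch^{-2d-6}/\delta$. They also persist if further inputs are added, for example to make the system fully actuated on $\Omega$, since these may be set to zero.
\end{rem}

\section{Optimal control: Suboptimality and a remedy}\label{sec:control}

A wrong optimal value might still come with a good control. The next result shows that this cannot be relied upon. The system starts in a target region, so that it is optimal to do nothing.

\begin{cor}\label{cor:regret}
In Theorem~\ref{thm:main}, let $d\ge3$ and $\ell_2(u)=|u|^2$. Suppose in addition that $\ell_1\ge0$ vanishes near $\XX_0$. For every large $T$ there is $c>0$ such that, for all small $h$ and all $x_0\in\XX_0$,
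\[
 J_h(x_0,u)\le V_h(x_0)+1\quad\Longrightarrow\quad J(x_0,u)\ge V(x_0)+c .
\]
\end{cor}

\begin{proof}
Clearly $V=0$ on $\XX_0$. Let $r=\operatorname{dist}(\XX_0,\operatorname{supp}\ell_1)$ and $\mathbf E=\operatorname{diag}(e^{-\lambda|\nx_j-x_0|/h})$. Conjugation by $\mathbf E$ multiplies the nonzero entries of $\mathbf C$ and $\mathbf A$ by $1+\OO(\lambda)$. For a small fixed $\lambda>0$, this gives $\|\mathbf E\mathbf C^{-1}\mathbf E^{-1}\|\le Ch^{-d}$ and $\|\mathbf E\mathbf A\mathbf E^{-1}\|\le Ch^{d-1}$. Hence the coefficient vector $\mathbf z$ of $P\ell_1$ satisfies $|\mathbf E\mathbf z|\le Ch^{-d/2}e^{-\lambda r/h}$. Since there is no drift, Gronwall's inequality yields
\[
 |(\K_h^tP\ell_1)(x_0)|\le Ch^{-d/2}\exp\big((C_1\|u\|_{L^1}-\lambda r)/h\big).
\]
Put $c_3=\lambda r/(2C_1)$. If $\|u\|_{L^1}\le c_3$, then $J_h(x_0,u)\ge-1$ for small $h$. Since $V_h\to-\infty$ uniformly on $\XX_0$, the controls in question have $\|u\|_{L^1}>c_3$. Thus $J(x_0,u)\ge c_3^2/T$.
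\end{proof}

The failure is caused by point evaluation. It can be removed by combining a negative-norm estimate with local averaging, a device due to Bramble and Schatz \cite{BS} that was used for hyperbolic equations in \cite{CLSS}. Let $\nu\in\mathbb N$, and let $\kappa\in C_c^\infty(\RR^d)$ have integral one and vanishing moments of orders $1,\dots,\nu-1$. Put
\[
 \kappa_{x_0}=r^{-d}\kappa((\cdot-x_0)/r),\qquad r=h^{4/(2\nu+4+d)} .
\]
We initialize the lifted state with $(\langle\psi_j,\kappa_{x_0}\rangle)_j$ instead of $(\psi_j(x_0))_j$. In the cost, this replaces $(\K_h^tP\ell_1)(x_0)$ by $\langle\K_h^tP\ell_1,\kappa_{x_0}\rangle$. Denote the result by $\bar J_h$.

\begin{prop}\label{prop:repair}
Let Assumption~\ref{as:main} hold with any $d\ge1$, and let $\XX_0\subset\operatorname{int}\XX$ be compact. For small $h$,
\[
 \sup_{x_0\in\XX_0}\sup_u|\bar J_h(x_0,u)-J(x_0,u)|\le Ch^{4\nu/(2\nu+4+d)} .
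\]
The error of the optimal value and the true suboptimality of any minimizer of $\bar J_h(x_0,\cdot)$ obey a bound of the same order. These claims also hold for the data-based surrogate on the event~\eqref{eq:data}.
\end{prop}

\begin{proof}
Take $\varphi=\ell_1$ in \eqref{eq:transport}, and let $\rho$ solve $\dot\rho=\operatorname{div}(b\rho)$ with $\rho(t)=\kappa_{x_0}$. The derivatives of the flow are bounded uniformly in $u$, so $\|\rho(s)\|_{H^2}\le Cr^{-2-d/2}$. The pairing $\langle z,\rho\rangle$ is constant, while
\[
 \big|\tfrac{\mathrm d}{\mathrm ds}\langle z_h,\rho\rangle\big|=|\langle b\cdot\nabla z_h,P\rho-\rho\rangle|\le Ch^2\|\rho\|_{H^2}.
\]
Here we used $\|\nabla z_h\|\le C$, which follows from $\|z_h-Iz\|\le Ch$ and \eqref{eq:inv}. The initial error is $\OO(h^2)$, and Taylor's theorem gives $|\langle z(t),\kappa_{x_0}\rangle-z(t)(x_0)|\le Cr^\nu$. Altogether,
\[
 |\langle z_h(t),\kappa_{x_0}\rangle-z(t)(x_0)|\le C(h^2r^{-2-d/2}+r^\nu),
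\]
and $r$ balances the two terms. On the event \eqref{eq:data}, sampling adds only $Ch^2r^{-d/2}$. The statements on values and minimizers follow because the bound is uniform in $u$.
\end{proof}

The exponent tends to $2$ as $\nu\to\infty$, in every dimension.

\section{Conclusion and outlook}\label{sec:end}

A mean-square bound that is uniform in the control does not make a bilinear surrogate safe to optimize. Under Assumption~\ref{as:main}, the worst-case error of the optimal value has the exact order $h^{1-d/2}$ for $d\ge2$. For $d\ge3$, divergence can occur on whole open sets of initial states. The same matrices yield almost second-order accurate optimal values in the interior once the lifted initial state is averaged.

Our lower bounds use a sufficiently long horizon, short control pulses, and a perturbed mesh. They make no claim for $\sigma=0$, where $r_w$ vanishes. It remains open whether divergence at every point of an open set can occur with a single input, or with a fixed sampling period as in model predictive control.

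\end{document}
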